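# Global Convergence of the Unregularized Newton Method for Neural Networks in the Overparameterized Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze Newton's method with the exact Hessian, a fixed step size $\alpha\in(0,2)$ and no regularization, applied to wide shallow tanh neural networks (NNs) on generic data. The existing infinite-width theory regularizes the Hessian until it is positive definite, and it formally predicts that the unregularized method converges in one step. We prove that this prediction fails, and that the method succeeds by a different mechanism. The first step is governed by the few neurons whose Hessian blocks are nearly singular. Its kernel converges in law to a Cauchy matrix, and it drives these neurons so far into saturation that they become threshold units. Afterwards, exactly as many neurons as there are data points do the learning. For $\alpha\neq1$, the iterates of the finite NN converge with high probability to a global minimizer at the data-independent rate $|1-\alpha|$, although the Hessian is indefinite at every iterate. For $\alpha=1$, the loss is of order one after the first step and is $\exp(-\Theta(N^\beta))$ after the second, where $N$ is the width and $N^{-\beta}$ the output scaling. We identify the infinite-width limit as an explicit random threshold network driven by a Poisson process. The results hold for every scaling from the neural tangent kernel regime to the mean-field regime.

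## 1 Introduction

Gradient descent and Gauss–Newton methods for wide NNs are well understood in the lazy regime, where the NN stays close to its linearization [5, 7, 9, 18]. Riedl, Spiliopoulos and Sirignano [14] extended this theory to Newton's method with a regularizer $\gamma N^{1-2\beta}\mathrm{Id}$. For fixed $\gamma>0$, the regularizer dominates the indefinite part of the Hessian, so the limit is the same as for the regularized Gauss–Newton method. Setting $\gamma=0$ in that limit suggests that Newton's method proper fits the data in a single step [14, Remark 6]. Experiments with exact Hessians, in contrast, report failure [16]. What Newton's method itself does to a wide NN has remained open.

This paper answers the question for the NN

$$f^N_\theta(x)=\frac1{N^\beta}\sum_{i=1}^Nc^i\sigma(w^i\cdot x+\eta^i),\qquad x\in\mathbb R^d,\tag{1}$$

with $\sigma=\tanh$ and parameters $\theta^i=(c^i,w^i,\eta^i)$. The loss on the dataset $(x^m,y^m)_{m=1}^M$ is

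$$L^N(\theta)=\frac1{2M}\,|\mathbf y-f^N_\theta(\mathbf x)|^2,\tag{2}$$

and all parameters are trained from a random initialization by

$$\theta_{k+1}=\theta_k+\alpha z_k,\qquad \nabla^2_\theta L^N(\theta_k)\,z_k=-\nabla_\theta L^N(\theta_k),\qquad\alpha\in(0,2).\tag{3}$$

There is no regularizer, line search or modification of the Hessian.

**Contributions.**

- *Global convergence at finite width.* For $\alpha\ne1$, the iterates converge with high probability to a point of zero loss. After the first step, every component of the residual is multiplied at each step by $1-\alpha$, up to an error exponentially small in $N^\beta$ (Theorem 7).
- *Exactly two full steps.* For $\alpha=1$, one step does not fit the data, while two steps reach the loss $\exp(-(2\kappa^*+o(1))N^\beta)$ with an explicit random exponent $\kappa^*>0$. In particular, the limits $\gamma\downarrow0$ and $N\to\infty$ do not commute (Theorem 6, Corollary 8 and Remark 9).
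- *Infinite-width limit.* The trajectory converges in law to that of a Poisson network of threshold units, uniformly in time when $\alpha\neq1$ (Theorem 6). Individual neurons travel distances of order $N^\beta$. The predictions at new inputs stay random even when the initial output vanishes in the limit (Proposition 5).
- *Mathematical challenges.* The inverse Hessian blocks have infinite mean, so no law of large numbers applies. We determine their tails by combining an eigenvalue estimate with the irreducibility of their determinant. After the first step all neurons are dependent. A change of variables in finitely many outer weights recovers the randomness needed to control the later Hessians.

**Organization of the paper.** Section 2 lists the assumptions, reduces the Newton system, constructs the limit and states the theorems. Section 3 discusses limitations. The proofs are in Appendix A.

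**Related works.**

*Regularized Newton and Gauss–Newton methods.* The closest work is [14], extended to physics-informed NNs in [13]. From [14] we take the reduction of the block-diagonal plus low-rank Newton system to an $M\times M$ system. Both papers keep the regularized Hessian positive definite. Lazy convergence of Gauss–Newton and natural gradient methods is proved in [5, 18], and the mean-field regime is studied in [2]. One-step training of the linearized model is discussed in [15].

*Exact Hessians.* The attraction of Newton's method to saddle points is emphasized in [8]. Rowan [16] observes convergence to trivial stationary points on small NNs, and Best McKay et al. [3] contrast Newton and Gauss–Newton dynamics in function space. We know of no earlier global convergence theorem or infinite-width limit for (3).

*Heavy tails.* Cauchy limits for resolvents on the real axis are familiar in spectral theory [1], and Lemma 12 is in the spirit of Wegner's estimate [17]. Poisson series for stable laws appear in [10]. Neal [11] obtained Poisson-type infinite networks from heavy-tailed priors. Here the initialization has light tails, and the optimizer creates the heavy ones.

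**Notation.** Put $n=d+1$, $u^i=(w^i,\eta^i)$, $\bar x=(x,1)$ and $a_m=\bar x^m$. The matrix $A\in\mathbb R^{M\times n}$ has rows $a_m^\top$, and $A_I$ consists of the rows in $I$. For $u\in\mathbb R^n$, the values of $\sigma,\sigma',\sigma''$ at $a_m\cdot u$ are written $\sigma_m,\sigma_m',\sigma_m''$. Note that $\sigma''=-2\sigma\sigma'$. The residual at step $k$ is $\mathbf r_k=\mathbf y-f^N_{\theta_k}(\mathbf x)$, while $r_m$ is an entry of a generic vector $r$. We write $|\cdot|$ for the Euclidean norm or Lebesgue measure, $\|\cdot\|$ for the operator norm, $\mathbf e_m$ for standard basis vectors and $\Rightarrow$ for convergence in law.

## 2 Convergence analysis of the unregularized Newton method

### 2.1 Assumptions

The following assumptions hold throughout. The dimension, the inputs, $\alpha$ and $\beta$ are fixed as $N\to\infty$.

**Assumption 1** (NN).

- **A1** $\sigma=\tanh$ and $\beta\in[1/2,1]$.
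- **A2** The initial parameters $(c^i_0,u^i_0)$ are i.i.d., and
  - (i) $c_0^i$ is independent of $u_0^i$;
  - (ii) $c_0^i$ has mean zero and a bounded, compactly supported density;
  - (iii) $u_0^i$ has a continuous positive density $\varphi$ with $\sup_ue^{k|u|}\varphi(u)<\infty$ for every $k$.

**Assumption 2** (Training data).

- **B1** $d\ge2$, $M\ge d+3$, and any $d+1$ of the inputs are affinely independent.
- **B2** The label vector $\mathbf y$ is independent of $\theta_0$ and has a Lebesgue density $\varpi$.

Gaussian inner weights satisfy A2(iii). Affine independence holds almost surely for inputs sampled from a density. Assumption B2 covers any target observed with arbitrarily small Gaussian noise. Some lower bound on $M$ is necessary, because the Hessian is always singular when $M\le d$.

### 2.2 Evolution of the NN during training

For $u\in\mathbb R^n$ and $r\in\mathbb R^M$, define

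$$p=\sum_mr_m\sigma_m'a_m,\qquad Q=\sum_mr_m\sigma_m''a_ma_m^\top,\qquad B(u,r)=\begin{pmatrix}0&p^\top\\p&Q\end{pmatrix}.$$

Let $\Phi(u)\in\mathbb R^{M\times(n+1)}$ have rows $(\sigma_m,\sigma_m'a_m^\top)$. It is bounded in $u$. Where $Q$ is invertible, put

$$h=Q^{-1}p,\qquad q=p\cdot h,\qquad v=(1,-h),\qquad\psi=\Phi v .$$

Then $D:=\det B=-q\det Q$, and if $q\ne0$,

$$B^{-1}=\begin{pmatrix}0&0\\0&Q^{-1}\end{pmatrix}-\frac{vv^\top}q .\tag{4}$$

**Lemma 3.** *Let $\theta$ have residual $r$. Suppose that all $c^i$ are nonzero and all $B^i=B(u^i,r)$ are invertible. Put $\Phi^i=\Phi(u^i)$ and*

$$\mathcal K=N^{-\beta}\sum_{i=1}^Nc^i\,\Phi^i(B^i)^{-1}(\Phi^i)^\top .$$

*If $\mathcal K-\mathrm{Id}$ is invertible, then so is $\nabla_\theta^2L^N(\theta)$, and the Newton direction is*

$$z^i=(c^i\chi_c^i,\ \chi_u^i),\qquad \chi^i=(\chi^i_c,\chi^i_u)=(B^i)^{-1}(\Phi^i)^\top\zeta,\qquad\zeta=(\mathcal K-\mathrm{Id})^{-1}r.\tag{5}$$

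*Moreover $Jz=r+\zeta$, where $J$ is the Jacobian of $\theta\mapsto f^N_\theta(\mathbf x)$.*

*Proof.* Set $\zeta=Jz-r$. The Newton system reads $\sum_mr_m\nabla_\theta^2f^N_\theta(x^m)z=J^\top\zeta$. With $z^i=(c^i\chi^i_c,\chi^i_u)$, its $i$-th block is

$$N^{-\beta}\operatorname{diag}(1,c^i\mathrm{Id}_n)\big(B^i\chi^i-(\Phi^i)^\top\zeta\big)=0.$$

Since $Jz=N^{-\beta}\sum_ic^i\Phi^i\chi^i$, the system is equivalent to $\mathcal K\zeta=r+\zeta$. It therefore has exactly one solution. ∎

Each $B^i$ is invertible with a zero diagonal entry, hence indefinite. The Hessian thus has at least $N-M$ negative eigenvalues whenever Lemma 3 applies. At initialization we use the rescaled quantities

$$K^N=N^{\beta-1}\mathcal K,\qquad\xi^N=N^{1-\beta}\zeta=(K^N-N^{\beta-1}\mathrm{Id})^{-1}\mathbf r_0 .\tag{6}$$

**Remark 4** (Idea of the analysis). Among $N$ random neurons, the smallest values of $|q|$ are of order $1/N$. By (4), each such neuron contributes order one to $K^N$ and moves by order $N^\beta$. It lands where $\sigma'$ and $\sigma''$ are exponentially small on all the data. Its inverse block is then exponentially large, so the most deeply saturated neurons dominate every later Newton system. The NN is almost exactly linear in their outer weights.

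### 2.3 The overparameterized limit

Fix a finite, compactly supported measure $\rho$ on $\mathbb R^d$ with an atom at each training input. We regard NN functions as elements of $L^2(\rho)$.

*Initialization.* Let $f_0^*=0$ if $\beta>1/2$. If $\beta=1/2$, let $f_0^*$ be the centered Gaussian process with covariance $\mathbb E[(c^1_0)^2\sigma(u^1_0\cdot\bar x)\sigma(u^1_0\cdot\bar x')]$, independent of $\mathbf y$. We write $\mathbf r_k^*=\mathbf y-f^*_k(\mathbf x)$.

*First step.* For $r\in\mathbb R^M$, define a hypersurface and a measure on it by

$$\Sigma_r=\{u:\det Q\neq0,\ q=0,\ \nabla_uq\ne0\},\qquad\nu_r(du)=\frac{\varphi(u)}{|\nabla_uq|}\,\mathcal H^{n-1}(du).$$

Given $(\mathbf y,f_0^*)$, set $r=\mathbf r_0^*$. Let $(t_j,u_j)_{j\ge1}$ be a Poisson process on $\mathbb R\times\Sigma_r$ with intensity $dt\otimes\nu_r$. Let $h_j,v_j,\psi_j$ be the values of $h,v,\psi$ at $(u_j,r)$, and order the atoms by decreasing $|v_j|^2/|t_j|$. Attach independent marks $c_j$ with the law of $c_0^1$. With $\iota=\mathbf 1_{\{\beta=1\}}$, define

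$$K^*=-\sum_j\frac{c_j}{t_j}\psi_j\psi_j^\top,\qquad\xi^*=(K^*-\iota\,\mathrm{Id})^{-1}\mathbf r_0^*,\qquad g_j=\frac{\alpha\,\psi_j\cdot\xi^*}{t_j},\tag{7}$$

$$H_j(x)=\operatorname{sgn}(g_jh_j\cdot\bar x),\qquad f_1^*=f_0^*-\sum_jc_jg_jH_j .\tag{8}$$

*Later steps.* The threshold unit $H_j$ has *pattern* $s_j=H_j(\mathbf x)\in\{\pm1\}^M$ and *depth* $\kappa_j=2\min_m|g_jh_j\cdot a_m|$. Go through the units by decreasing depth, and select each one whose pattern is not in the span of those already selected. This gives indices $j_1,\dots,j_M$. Put

$$S=(s_{j_1},\dots,s_{j_M}),\qquad b=S^{-1}\mathbf r_1^*,\qquad \kappa^*=\kappa_{j_M},\qquad\lambda_k=(1-\alpha)^{k-1},$$

with $\lambda_1=1$ and $\lambda_\infty=0$. Then

$$f_k^*=f_1^*+(1-\lambda_k)\sum_{l=1}^Mb_lH_{j_l},\qquad1\le k\le\infty .\tag{9}$$

Thus $\mathbf r_k^*=\lambda_k\mathbf r^*_1$, and $f^*_\infty$ interpolates the data.

**Proposition 5** (Properties of the limit).

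*(i) The construction is almost surely well defined, with $0<\kappa^*<\infty$. The series in (7) converges almost surely, and the series in (8) converges in probability in $L^2(\rho)$.*

*(ii) Given $\mathbf r_0^*=r$, for every symmetric matrix $\Theta$, the variable $\operatorname{tr}(\Theta K^*)$ is centered Cauchy with scale $\pi\,\mathbb E|c_0^1|\int|\psi^\top\Theta\psi|\,d\nu_r$.*

*(iii) The residual $\mathbf r_1^*$ has a density. If $\beta>1/2$ and $x^{M+1},\dots,x^{M'}$ are distinct new inputs, then $(\mathbf y,f_\infty^*(x^{M+1}),\dots,f^*_\infty(x^{M'}))$ has a density.*

By (iii), the limiting predictor is not a function of the training data, so no deterministic kernel describes it.

### 2.4 Convergence of the finite-width NN to its limit

Let $\mathcal T=\{0,1,2,\dots\}$ if $\alpha\ne1$, and $\mathcal T=\{0,1,2\}$ if $\alpha=1$.

**Theorem 6** (Infinite-width limit). *With probability tending to one, the iterates $\theta_k$, $k\in\mathcal T$, are uniquely defined by (3). As $N\to\infty$,*

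$$\big(\mathbf y,K^N,(f^N_{\theta_k})_{k\in\mathcal T}\big)\Rightarrow\big(\mathbf y,K^*,(f_k^*)_{k\in\mathcal T}\big),$$

*where trajectories carry the norm $\sup_{k\in\mathcal T}\|\cdot\|_{L^2(\rho)}$. If $\alpha=1$, then jointly with this,*

$$N^{-\beta}\log L^N(\theta_2)\Rightarrow-2\kappa^*.$$

### 2.5 Global convergence at finite width

**Theorem 7** (Global convergence). *For every $\delta>0$ there are $C$ and $N_0$ such that, for each $N\ge N_0$, the following holds with probability at least $1-\delta$.*

*(i) $C^{-1}\le L^N(\theta_k)\le C$ for $k=0,1$, and $\max_i|\theta_1^i-\theta_0^i|\ge N^\beta/C$.*

*(ii) If $\alpha\neq1$, then $\theta_k$ converges as $k\to\infty$ to a point of zero loss, and*

$$\big|\mathbf r_k-(1-\alpha)^{k-1}\mathbf r_1\big|\le|1-\alpha|^{k-1}e^{-N^\beta/C}\qquad\text{for all }k\ge1 .$$

*(iii) If $\alpha=1$, then $e^{-CN^\beta}\le L^N(\theta_2)\le e^{-N^\beta/C}$, and $\theta_2$ is within distance $e^{-N^\beta/C}$ of a point of zero loss.*

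*(iv) All but $M$ neurons satisfy $|\theta^i_k-\theta^i_1|\le e^{-N^\beta/C}$ for all $k\in\mathcal T\setminus\{0\}$.*

Parts (i) and (iii) give the iteration count of the classical method.

**Corollary 8** (Two steps). *Let $\alpha=1$, and stop as soon as $L^N(\theta_k)\le\epsilon_N$, where $\epsilon_N\to0$ and $\log(1/\epsilon_N)=o(N^\beta)$. With probability tending to one, the method stops after exactly two steps.*

**Remark 9** (The limits do not commute). Take $\alpha=1$ and $\beta\in(1/2,1)$. For the regularized method of [14], the loss after one step tends to zero if first $N\to\infty$ and then $\gamma\downarrow0$. If $\gamma\downarrow0$ comes first, the step converges to (3). The loss then tends in law to $|\mathbf r_1^*|^2/2M$, which is almost surely positive. This does not affect the theorems of [14], which assume $\gamma>0$.

**Remark 10** (Parametrization and initialization). Newton's method is invariant under linear changes of parameters. The case $\beta=1/2$ therefore also covers NNs without a prefactor whose outer weights start at scale $N^{-1/2}$. Independence of the neurons is essential. If they come in pairs $(c,u),(-c,u)$, then $\mathcal K=0$ and both members of a pair receive the same $\chi$. The output then stays zero for as long as Lemma 3 applies.

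## 3 Conclusions and limitations

Regularization changes the nature of Newton's method on wide NNs. With the regularizer of [14], it is a deterministic kernel method. Without it, the method creates random threshold features in one step and then solves a linear interpolation problem with $M$ of them. The convergence rate is free of spectral bias, but the predictor remains random at infinite width.

**Limitations.** For $\alpha=1$ we do not control the iterates after the second. The bounds on the width are not quantitative. The analysis assumes exact arithmetic, which matters because the decisive Hessian entries are exponentially small. Other activations, deep NNs, one-dimensional inputs and polynomially small regularizers are not covered.

## A Proof details for the results in Section 2

Constants $c,C>0$ may change from line to line. "Almost every" refers to Lebesgue measure.

### A.1 Auxiliary technical results

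#### A.1.1 The determinant of a block

Put $\ell_m=\sigma_m'/\sigma_m''=-\frac12\coth(a_m\cdot u)$. If $r$ is supported exactly on $\{1,\dots,n\}$, a direct computation gives, for $m\le n$,

$$\det Q=(\det A_{\{1,\dots,n\}})^2\prod_{l\le n}r_l\sigma_l'',\quad a_m\cdot h=\ell_m,\quad\mathbf e_m\cdot\psi=\coth(2a_m\cdot u),\quad q=-\sum_{l\le n}\frac{r_l}{\sinh(2a_l\cdot u)}.\tag{10}$$

Call a continuous function $P(u,r)$ *admissible* if it is polynomial in $r$ and, for almost every $u$, is not a polynomial multiple of $D(u,\cdot)$. Let $\partial$ denote the derivative in $u$ along a fixed vector whose inner products with $a_1$ and $a_2$ are $1$ and $0$.

**Lemma 11.** *For almost every $u$, the polynomial $D(u,\cdot)$ is irreducible of degree $n+1$. The functions*

$$\det Q,\qquad(e\cdot h)\det Q\quad(e\in\mathbb R^n\setminus\{0\}),\qquad(\mathbf e_1\cdot\psi)\det Q,\qquad\partial D,$$

*and their products are admissible.*

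*Proof.* The polynomial $D$ is homogeneous of degree $n+1$ in the variables $\tau_m=r_m\sigma_m''$. Any factorization has homogeneous factors. It therefore suffices to show that $D$ is nonzero and irreducible after setting $\tau_m=0$ for $m>n+1$.

So let $M=n+1$ and let $k$ span $\ker A^\top$. By B1, all $k_m$ are nonzero. The equation $Qh=p$ says that $(\tau_m(\ell_m-a_m\cdot h))_m$ is a multiple of $k$. Solving for that multiple gives

$$q=\sum_m\ell_m^2\tau_m-\frac{(k\cdot\ell)^2}{\sum_mk_m^2/\tau_m}.$$

By Cauchy–Binet, $\det Q=C\prod_m\tau_m\sum_mk_m^2/\tau_m$. Hence

$$D=-C\,F\prod_m\tau_m,\qquad F=\Big(\sum_m\ell_m^2\tau_m\Big)\Big(\sum_m\frac{k_m^2}{\tau_m}\Big)-(k\cdot\ell)^2 .$$

No $\tau_m$ divides $D$. It is thus enough to show that $\tau_1F$ is irreducible in $\mathcal R[\tau_1]$, where $\mathcal R=\mathbb R[\tau_2^{\pm1},\dots,\tau_{n+1}^{\pm1}]$ is a unique factorization domain.

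Put $Y=\sum_{m\ge2}\ell_m^2\tau_m$, $Z=\sum_{m\ge2}k_m^2/\tau_m$ and $\omega_\pm=k\cdot\ell\pm k_1\ell_1$. As functions of $u$, both $k\cdot\ell$ and $\omega_\pm$ have a pole along $a_2^\perp$, so they are nonzero almost everywhere. We have

$$\tau_1F=\ell_1^2Z\,\tau_1^2+(YZ-\omega_+\omega_-)\,\tau_1+k_1^2Y .$$

The coefficients are coprime, and the discriminant is $(YZ-\omega_+^2)(YZ-\omega_-^2)$. Its two factors differ by a nonzero constant. If it were a square, each factor would therefore be a unit times a square. The same would hold for the lowest coefficient in $\tau_2$, which is $k_2^2\sum_{m\ge3}\ell_m^2\tau_m$. This is impossible for a linear form with $n-1\ge2$ terms. Irreducibility follows from Gauss's lemma.

The first three listed functions are polynomials of degree $n$ in $r$. By (10) they are nonzero for almost every $u$, so they are admissible. If $\partial D$ were a constant multiple of $D$, then in (10) $\partial q$ would be a constant multiple of $q$. This is false, since $\partial q$ contains $r_1$ but not $r_2$. Products are admissible by irreducibility. ∎

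#### A.1.2 Tails of the inverse blocks

Fix a cube $\mathcal C=[-R,R]^M$. Let $\mathbb Q$ be the law under which $u\sim\varphi$ and $r\sim\mathrm{Unif}(\mathcal C)$ are independent. Set $\|B^{-1}\|=\infty$ if $B$ is singular.

**Lemma 12.** *(i) $\mathbb Q(\|B^{-1}\|\ge1/\epsilon)\le C\epsilon$ for all $\epsilon>0$.*

*(ii) For every admissible $P$,*

$$\lim_{\delta\downarrow0}\limsup_{\epsilon\downarrow0}\ \epsilon^{-1}\,\mathbb Q\Big(\{\|B^{-1}\|\ge1/\epsilon\}\cap\{|P|\le\delta\text{ or }|u|\ge1/\delta\}\Big)=0 .$$

*Proof.* Let $W$ denote any quantity of the form $Ce^{C|u|}$, so that $1/\sigma_m'\le W$. Let $\underline\sigma$ be the third smallest of $|\sigma_1|,\dots,|\sigma_M|$. Then $\underline\sigma^{-2}\le C+C\sum_{|I|=3}|A_Iu|^{-2}$, and each of these $A_I$ has rank three. Hence

$$\int W\underline\sigma^{-2}\varphi\,du<\infty.\tag{11}$$

Fix $u$ with $\underline\sigma>0$ and put

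$$\Delta(r)=\min_{\varsigma\in\{\pm1\}^M}\Big|\sum_m\varsigma_mr_m\sigma_m'a_m\Big| .$$

This function is bounded on $\mathcal C$. Let $\mathrm{pr}_m$ delete the $m$-th coordinate. The set $\{\Delta\le s\}\subset\mathcal C$ lies within distance $Ws$ of a union of $2^M$ subspaces of codimension $n$. Therefore

$$|\{\Delta\le s\}|\le Ws^n,\qquad|\mathrm{pr}_m\{\Delta\le s\}|\le Ws^{n-1}.\tag{12}$$

*Step 1: Small eigenvalues move with $r$ unless $\Delta$ is small.* Let $(e_0,e)$ be a unit eigenvector of $B$ with eigenvalue $\mu$. Put $z_m=a_m\cdot e$ and $\Gamma=\max_m|z_m(e_0-\sigma_mz_m)|$. The quadratic form of $\partial B/\partial r_m$ at $(e_0,e)$ equals $2\sigma_m'z_m(e_0-\sigma_mz_m)$. We claim that

$$\underline\sigma^2\Delta\le C(\Gamma+|\mu|).\tag{13}$$

Suppose first that $|e_0|\le c\underline\sigma$ with $c$ small. At least $M-2\ge n$ indices satisfy $|\sigma_m|\ge\underline\sigma$. By B1, one of them has $|z_m|\ge1/C$. Thus $\Gamma\ge\underline\sigma/C$, which gives (13).

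Suppose next that $|e_0|>c\underline\sigma$. Since $|(e_0-2\sigma_mz_m)^2-e_0^2|\le4\Gamma$, there are signs with $|e_0-2\sigma_mz_m-\varsigma_me_0|\le4\Gamma/|e_0|$. The last $n$ rows of the eigenvalue equation read

$$\sum_mr_m\sigma_m'(e_0-2\sigma_mz_m)a_m=\mu e.$$

Hence $|e_0|\Delta\le|\mu|+C\Gamma/|e_0|$, which again gives (13).

*Step 2: Slicing.* Suppose that every $r$ in a semialgebraic set $E\subset\mathcal C$ admits an eigenpair with $|\mu|\le\epsilon$ and $\Gamma\ge g$. We claim that

$$|E|\le W\,\frac\epsilon g\sum_m|\mathrm{pr}_mE| .\tag{14}$$

On a line parallel to $\mathbf e_m$, the eigenvalues of $B$ form analytic branches by Rellich's theorem. Outside a discrete set, the derivative of a branch is the quadratic form from Step 1, evaluated at any corresponding unit eigenvector. For all but finitely many $s$, the polynomial $\det(B-s\,\mathrm{Id})$ has at most $n+1$ zeros on the line. By the area formula, the set where some branch satisfies $|\mu|\le\epsilon$ and $|\mu'|\ge2\sigma_m'g$ has length at most $(n+1)\epsilon/(\sigma_m'g)$. Integrating over the lines that meet $E$ and summing over $m$ proves (14).

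*Step 3: Summation.* Put $Z_\epsilon=\{r\in\mathcal C:\|B^{-1}\|\ge1/\epsilon\}$ and $\epsilon'=\epsilon/\underline\sigma^2$. By (13), there is $C_1$ such that every eigenpair with $|\mu|\le\epsilon$ has $\Gamma\ge\underline\sigma^2\Delta/C$ when $\Delta\ge C_1\epsilon'$. Use (12) on $\{\Delta\le C_1\epsilon'\}$, and use (12) and (14) on the dyadic level sets of $\Delta$ above that value. Since $n\ge3$, the sum converges and

$$|Z_\epsilon\cap\{\Delta\le s\}|\le W\big(\epsilon's^{n-2}+\min\{1,\epsilon'\}^n\big).\tag{15}$$

In particular $|Z_\epsilon|\le W\epsilon/\underline\sigma^2$. With (11), this proves (i).

For (ii), the same bound provides an integrable majorant, so we may fix a generic $u$. Let $E_\delta=\{r\in\mathcal C:|D|\le\delta,\ |P|\le\delta\}$. Since $|D|\le C\epsilon$ on $Z_\epsilon$, (14) and (15) give

$$\limsup_{\epsilon\downarrow0}\epsilon^{-1}|Z_\epsilon\cap\{|P|\le\delta\}|\le W\underline\sigma^{-2}\Big(s^{n-2}+s^{-1}\sum_m|\mathrm{pr}_mE_\delta|\Big).$$

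As $\delta\downarrow0$, the compact sets $\mathrm{pr}_mE_\delta$ decrease to $\mathrm{pr}_mE_0$. By Lemma 11, $D$ and $P$ are coprime. Hence $E_0$ has dimension at most $M-2$, and its projections are null. Let $\delta\downarrow0$ and then $s\downarrow0$. ∎

#### A.1.3 Directions generated by the singular hypersurface

Fix distinct points $x^1,\dots,x^{M'}$, with $M'\ge M$, that extend the training inputs.

**Lemma 13.** *For almost every $r$, the following hold.*

*(i) The vectors $(\operatorname{sgn}(h(u)\cdot\bar x^m))_{m\le M'}$, $u\in\Sigma_r$, that have no zero entry span $\mathbb R^{M'}$.*

*(ii) For all nonzero $e,e'\in\mathbb R^M$, there are $M-1$ points of $\Sigma_r$ whose vectors $\psi$ form a matrix $\Psi$ with $\det(\Psi,e)\det(\Psi,e')\neq0$.*

*Proof of (i).* We study $\Sigma_r$ near the origin. Put

$$p_0=A^\top r,\qquad T(u)=\sum_mr_m(a_m\cdot u)a_ma_m^\top,\qquad \mathcal I(u)=T(u)^{-1}p_0.$$

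As $\epsilon\downarrow0$, locally in $C^1$ on $\{\det T\ne0\}$,

$$-2\epsilon\,h(\epsilon u)\to\mathcal I(u),\qquad-2\epsilon\,q(\epsilon u)\to p_0\cdot\mathcal I(u).$$

Call $e\in\mathbb R^n$ *good* if $T(e)$ and $T(\mathcal I(e))$ are invertible. Since $T(u)e=T(e)u$, the map $\mathcal I$ is a smooth involution of the open set of good vectors. If $e\in p_0^\perp$ is good, then $p_0\cdot\mathcal I$ vanishes at $\mathcal I(e)$ with nonzero gradient. Hence there are $u_\epsilon\in\Sigma_r$ with $-2\epsilon h(u_\epsilon)\to e$.

The condition that the orthogonal projection of $\tilde e$ onto $p_0^\perp$ is good defines a Zariski open set of pairs $(r,\tilde e)$. To see that it is nonempty, take $r=\mathbf e_1+\dots+\mathbf e_n$. Choose $\tilde e$ so that the numbers $a_m\cdot\tilde e$, $m\le n$, are nonzero with sum zero. Then $\tilde e\in p_0^\perp$ and $a_m\cdot\mathcal I(\tilde e)=1/(a_m\cdot\tilde e)$ for $m\le n$, so $\tilde e$ is good. Consequently, good vectors are dense in $p_0^\perp$ for almost every $r$.

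Since $n\ge3$, for almost every $r$ the vector $p_0$ lies in no plane spanned by two of the $\bar x^m$. The hyperplanes $(\bar x^m)^\perp\cap p_0^\perp$ of $p_0^\perp$ are then distinct. Crossing the $m$-th one at a generic point flips only the $m$-th sign. Thus the span in (i) contains every $\mathbf e_m$.

*Proof of (ii).* We study $\Sigma_r$ near infinity. Choose $\bar u\perp a_1,a_2$ with $a_m\cdot\bar u\ne0$ for $m\ge3$, and evaluate all functions at $u+t\bar u$ as $t\to\infty$. Cramer's rule and Cauchy–Binet give the classical formulas

$$\det Q=\sum_{|I|=n}\pi_I,\qquad h\det Q=\sum_{|I|=n}\pi_IA_I^{-1}\ell_I,\qquad\pi_I=(\det A_I)^2\prod_{m\in I}r_m\sigma_m''.$$

Let $\vartheta=2\min_{|I|=n}\sum_{m\in I}|a_m\cdot\bar u|$. Every minimizing $I$ contains $\{1,2\}$. Each $e^{\vartheta t}\pi_I$ converges locally in $C^1$, and

$$e^{\vartheta t}\det Q\to r_1r_2\,\sigma_1''\sigma_2''\,G(u,r_3,\dots,r_M),$$

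where $G(u,\cdot)$ is a nonzero polynomial for every $u$.

Define $u^\circ\in\operatorname{span}(a_1,a_2)$ by $\sinh(2a_1\cdot u^\circ)=r_1$ and $\sinh(2a_2\cdot u^\circ)=-r_2$. By Fubini, the limit above is nonzero at $u^\circ$ for almost every $r$. Then $h$ stays bounded in $C^1$ near $u^\circ$. The equation $Qh=p$ now yields $a_m\cdot h\to\ell_m$ for $m=1,2$. Hence, in $C^1$ near $u^\circ$,

$$q\to-\sum_{m=1,2}\frac{r_m}{\sinh(2a_m\cdot u)},\qquad\psi\to\big(\coth(2a_1\cdot u),\ \coth(2a_2\cdot u),\ (\operatorname{sgn}(a_m\cdot\bar u))_{m\ge3}\big).$$

The limit of $q$ vanishes at $u^\circ$ and has nonzero gradient. So the closure of $\psi(\Sigma_r)$ contains an analytic arc

$$s\mapsto\Big(\pm\sqrt{1+s^2/r_1^2},\ \pm\sqrt{1+s^2/r_2^2},\ \text{constants}\Big),$$

with $s$ near $1$. If $|r_1|\ne|r_2|$, the two square roots and the constant function are linearly independent. The linear span of the arc then contains $\mathbf e_1$ and $\mathbf e_2$.

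In the same way, we obtain an arc for each pair $(m,m+1)$. Let the $m$-th column of $\Psi$ range over that arc. Then $\det(\Psi,e)$ is analytic on a product of intervals. It is not identically zero: by multilinearity we may replace the $m$-th column by $\mathbf e_m$ or $\mathbf e_{m+1}$, and so obtain, up to sign, any entry of $e$. The same holds for $e'$. The product is therefore nonzero somewhere, and continuity gives (ii). ∎

#### A.1.4 Saturated neurons

**Lemma 14.** *Let $(u,r)$ depend on $N$. Suppose that $N^{-\beta}u\to U$, that the numbers $|a_m\cdot U|$ are positive and distinct, and that $r$ converges to a vector without zero entries. Put $s=\operatorname{sgn}(AU)$ and $\kappa=2\min_m|a_m\cdot U|$. Then $B$ is invertible for large $N$, $v=O(1)$, and*

$$|q|\asymp\max_m\sigma_m'=e^{-(\kappa+o(1))N^\beta},\qquad B^{-1}\Phi^\top=-\frac{vs^\top}q+O(1),\qquad\Phi B^{-1}\Phi^\top=-\frac{ss^\top}q+O(1).$$

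*Proof.* Order the data by increasing $|a_m\cdot U|$, so that $\sigma'_{m+1}/\sigma'_m\to0$. After a fixed linear change of coordinates, $a_1,\dots,a_n$ is the standard basis. With $\Lambda=\operatorname{diag}(r_m\sigma_m'')_{m\le n}$, we have $\Lambda^{-1}Q\to\mathrm{Id}$. Thus $Q^{-1}\sigma_m'a_m$ equals $-s_ma_m/(2r_m)+o(1)$ for $m\le n$, and is $o(1)$ for $m>n$.

It follows that $h\to-\frac12\sum_{m\le n}s_ma_m$ and $q=-\frac12r_1s_1\sigma_1'(1+o(1))$. Since $|\sigma_m-s_m|\le\sigma_m'$, also $\psi=s+O(|q|)$. Insert these estimates into (4). ∎

### A.2 The first Newton step and the proof of Proposition 5

We may enlarge $\rho$ so that it has atoms at $x^1,\dots,x^{M'}$.

**Step 1: Decoupling the residual.** Let $\widetilde{\mathbb P}$ be the law under which $\mathbf r_0$ is uniform on $\mathcal C$ and independent of $\theta_0$, with labels $\mathbf y=\mathbf r_0+f^N_{\theta_0}(\mathbf x)$. For bounded random variables $Y$,

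$$\mathbb E\big[Y\mathbf 1_{\{\mathbf r_0\in\mathcal C\}}\big]=|\mathcal C|\,\widetilde{\mathbb E}\big[Y\varpi(\mathbf y)\big].$$

The same identity holds in the limit model, with $f_0^*$ in place of $f^N_{\theta_0}$.

Under $\widetilde{\mathbb P}$, the density of $\mathbf y$ is at most $1/|\mathcal C|$. Replacing $\varpi$ by a continuous compactly supported $\varpi'$ therefore changes the right side by at most $\|Y\|_\infty\|\varpi-\varpi'\|_{L^1}$. Moreover, $\mathbf r_0$ is tight under $\mathbb P$. Hence convergence in law jointly with $\mathbf y$, almost sure properties and existence of densities all hold under $\mathbb P$ once they hold under $\widetilde{\mathbb P}$ for every $R$. For the rest of A.2 we work under $\widetilde{\mathbb P}$ and write $r=\mathbf r_0$.

**Step 2: Poisson convergence.** Put $X^j=B(u_0^j,r)^{-1}/N$, and label the neurons so that $\|X^1\|\ge\|X^2\|\ge\cdots$. The labeling does not involve the outer weights. They remain i.i.d. and independent of $(r,(u_0^j)_j)$. Lemma 12(i) gives

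$$\widetilde{\mathbb E}\,\#\{j:\|X^j\|>\epsilon\}\le\frac C\epsilon,\qquad\widetilde{\mathbb E}\sum_j\|X^j\|^2\mathbf 1_{\{\|X^j\|\le\epsilon\}}\le C\epsilon .\tag{16}$$

Fix $r$ and let $\mathcal O_r=\{u:\det Q\neq0,\ \nabla_uD\ne0\}$, so that $\Sigma_r=\mathcal O_r\cap\{q=0\}$. By the coarea formula, $N$ times the law of $(Nq(u),u)$, with $u\sim\varphi$, converges vaguely on $\mathbb R\times\mathcal O_r$ to $dt\otimes\nu_r$. For i.i.d. samples, such convergence implies convergence of the point process to the Poisson process with that intensity [12, Proposition 3.21]. On compact subsets of $\mathcal O_r$, formula (4) gives $X=-vv^\top/(Nq)+O(1/N)$.

Apply Lemma 12(ii) to $P=\det Q\cdot\partial D$. For each $\epsilon$, the expected number of neurons with $\|X^j\|>\epsilon$ outside the compact set $\{|P|\ge\delta,\ |u|\le1/\delta\}\subset\mathcal O_r$ tends to zero as $N\to\infty$ and then $\delta\downarrow0$. By Fatou's lemma, (16) also holds for the limit points, and in particular $\int|v|^2d\nu_r<\infty$ almost surely. Lemma 13 shows that $\nu_r\ne0$. We conclude that, jointly with $r$ and for any finite number of indices,

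$$(c_0^j,u_0^j,X^j)\Rightarrow(c_j,\ u_j,\ -v_jv_j^\top/t_j).\tag{17}$$

By (16), $\sum_{j>i}\|X^j\|^2\to0$ in probability as $i\to\infty$, uniformly in $N$.

The convergence $f^N_{\theta_0}\Rightarrow f_0^*$ holds jointly with (17). For $\beta>1/2$ it follows from a second moment bound. For $\beta=1/2$, drop the finitely many neurons in (17), and apply the central limit theorem in $L^2(\rho)$ conditionally on $(r,(u_0^j)_j)$.

We have $K^N=\sum_jc_0^j\Phi^jX^j(\Phi^j)^\top$, and the outer weights are centered. The part of this sum with $j>i$ thus has conditional second moment at most $C\sum_{j>i}\|X^j\|^2$. The same bound holds in the limit. Hence the series for $K^*$ converges almost surely, and $K^N\Rightarrow K^*$ jointly with the above. Proposition 5(ii) follows from the exponential formula for Poisson processes and the identity $\int_{\mathbb R}(1-\cos(a/t))\,dt=\pi|a|$.

**Step 3: Nondegeneracy of the limit.** By Lemma 12(ii) and Fatou's lemma, a given admissible function almost surely vanishes at no atom. Apply Lemma 11 with $e=\bar x$ and $e=a_m\pm a_l$, and use Fubini in $x$. Almost surely, for all $j$:

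- $\psi_j\ne0$;
- $h_j\cdot\bar x\ne0$ for $\rho$-almost every $x$;
- the numbers $|a_m\cdot h_j|$, $m\le M$, are positive and distinct.

Also, every nonempty relatively open subset of $\Sigma_r$ contains infinitely many $u_j$ with $t_j>0$ and infinitely many with $t_j<0$.

Condition on $r$ and the atoms $(t_j,u_j)$, and fix $e\neq0$. By Lemma 13(ii), there is a set $I$ of $M-1$ atoms whose vectors $\psi_j$ form a matrix $\Psi$ with $\det(\Psi,e)\det(\Psi,r)\ne0$. Regard $e\cdot\operatorname{adj}(K^*-\iota\mathrm{Id})r$ as a polynomial in $(c_j)_{j\in I}$. The coefficient of $\prod_Ic_j$ is

$$\pm\det(\Psi,e)\det(\Psi,r)\Big/\prod_It_j\neq0.$$

Taking $e=\psi_1$ shows that some $M$ of the $\psi_j$ are linearly independent. Then $\det(K^*-\iota\mathrm{Id})$ is likewise a nonzero polynomial in their marks. The marks have a density, so almost surely $K^*-\iota\mathrm{Id}$ is invertible and $e\cdot\xi^*\ne0$. Consequently, the first step is defined with probability tending to one, and $\xi^N\Rightarrow\xi^*$.

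The choice $e=\psi_j$ gives $g_j\ne0$ and $\kappa_j>0$. Next put $d_j=\min_m|a_m\cdot h_j|$ and take $e=d_j\psi_j/t_j\pm d_l\psi_l/t_l$, which is almost surely nonzero for $j\neq l$. This shows that the depths are distinct. They tend to zero because $\kappa_j\le C|\xi^*||v_j|^2/|t_j|$.

Finally, we claim that for every $i_0$,

$$\text{the vectors }\big(\psi_l,(H_l(x^m))_{m\le M'}\big),\ l>i_0,\text{ span }\mathbb R^{M+M'}.\tag{18}$$

Each $u_j$ is a limit of atoms $u_l$ with either prescribed sign of $t_l$. Since $\psi_j\cdot\xi^*\neq0$, the span contains both vectors $(\psi_j,\pm(\operatorname{sgn}(h_j\cdot\bar x^m))_m)$. The $\psi_j$ span $\mathbb R^M$, and the sign vectors span $\mathbb R^{M'}$ by Lemma 13(i). This proves (18). In particular, the selection in Section 2.3 produces $M$ units, and $\kappa^*>0$.

**Step 4: A conditional density bound.** For $\xi\in\mathbb R^M$, put $\chi^j(\xi)=N^\beta X^j(\Phi^j)^\top\xi$ and

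$$G_j(\xi,x)=N^{-\beta}\Big[(1+\alpha\chi_c^j)\,\sigma\big((u_0^j+\alpha\chi_u^j)\cdot\bar x\big)-\sigma(u_0^j\cdot\bar x)\Big].$$

By (5) and (6), $f^N_{\theta_1}-f^N_{\theta_0}=\sum_jc_0^jG_j(\xi^N,\cdot)$. On the support of $\rho$ we have $|G_j|\le C\|X^j\||\xi|$. By (17) and Step 3, for each $j$,

$$N^{-\beta}\theta_1^j\Rightarrow(-c_jg_j,\ g_jh_j),\qquad G_j(\xi^N,\cdot)\Rightarrow-g_jH_j .\tag{19}$$

Let $\mathbf F\in\mathbb R^{M'}$ collect the values of $f^N_{\theta_1}-f^N_{\theta_0}$ at $x^1,\dots,x^{M'}$. With

$$V_j(\xi)=\big(\Phi^jX^j(\Phi^j)^\top\xi,\ (G_j(\xi,x^m))_{m\le M'}\big),$$

we have

$$\sum_jc_0^jV_j(\xi^N)=\big(r+N^{\beta-1}\xi^N,\ \mathbf F\big).\tag{20}$$

Fix $i_0$ and $\delta>0$. By (17)–(19), there are $i_1>i_0$ and $C$ such that the following event $E_N$ has probability at least $1-\delta$ for large $N$:

- $K^N-N^{\beta-1}\mathrm{Id}$ is invertible, and $\|K^N\|+|\xi^N|\le C$;
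- the matrix with columns $V_j(\xi^N)$, $i_0<j\le i_1$, has a minor of order $M+M'$ of modulus at least $1/C$;
- its first $M$ rows have a minor of order $M$ of modulus at least $1/C$.

Let $\mathcal F$ be generated by $r$, all the $u_0^j$, and the $c_0^j$ with $j\notin(i_0,i_1]$.

**Claim.** *Conditionally on $\mathcal F$, the laws of $\xi^N$ and of $(\xi^N,\mathbf F)$, restricted to $E_N$, have densities bounded by a constant independent of $N$.*

To prove this, fix $I\subset(i_0,i_1]$ of size $M+M'$, and fix all outer weights outside $I$. Let $V_I$ be the matrix with columns $V_j(\xi^N)$, $j\in I$. Consider the smooth map $(c_0^j)_{j\in I}\mapsto(\xi^N,\mathbf F)$. It is injective where $\det V_I\ne0$, because (20) then determines these weights from $(\xi^N,\mathbf F)$. Differentiating (20) gives

$$V_I\,dc+\begin{pmatrix}K^N-N^{\beta-1}\mathrm{Id}&0\\ *&-\mathrm{Id}\end{pmatrix}\begin{pmatrix}d\xi^N\\d\mathbf F\end{pmatrix}=0 .$$

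The Jacobian therefore has modulus $|\det V_I|/|\det(K^N-N^{\beta-1}\mathrm{Id})|$. This is bounded below on $E_N\cap\{|\det V_I|\ge1/C\}$. Since the outer weights have bounded density, a change of variables and a sum over $I$ prove the claim for $(\xi^N,\mathbf F)$. For $\xi^N$ alone, use the first $M$ rows of (20) and sets $I$ of size $M$.

**Step 5: Convergence of the first step.** For $i\ge i_1$, the function $\xi\mapsto\sum_{j>i}c_0^jG_j(\xi,\cdot)$ is $\mathcal F$-measurable. By the Claim, we may replace $\xi^N$ by an integral over a fixed ball. For fixed $\xi$, the summands are conditionally independent and centered. Hence

$$\widetilde{\mathbb E}\Big[\mathbf 1_{E_N}\Big\|\sum_{j>i}c_0^jG_j(\xi^N,\cdot)\Big\|_{L^2(\rho)}^2\,\Big|\,r,(u_0^j)_j\Big]\le C\sum_{j>i}\|X^j\|^2 .$$

The tails are thus small in probability, uniformly in large $N$. With (19), this shows that the series in (8) is Cauchy in probability. It also shows that $f^N_{\theta_1}\Rightarrow f_1^*$, jointly with all the previous limits.

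Furthermore,

$$N^{-\beta}|\theta_1^j|\le C\|X^j\||\xi^N|+N^{-\beta}\max_i|\theta_0^i|,$$

and the last term tends to zero in probability. So the sequence $(N^{-\beta}\theta_1^j)_j$, padded with zeros, converges in law in the space of null sequences with the supremum norm.

Let $\mathbf F^*$ be the limit of $\mathbf F$. By the Claim, $\widetilde{\mathbb P}((r,\mathbf F^*)\in O)\le\delta+C_\delta|O|$ for every open set $O$. Hence $(r,\mathbf F^*)$ has a density, and so does $\mathbf r_1^*$. If $\beta>1/2$, the vector in Proposition 5(iii) is the image of $(r,\mathbf F^*)$ under one of finitely many surjective linear maps, according to the signs $H_{j_l}(x^m)$. It too has a density. This completes the proof of Proposition 5. ∎

**Step 6: Two facts needed for the later steps.** First, for every $j$ and every fixed nonzero $e\in\mathbb R^M$, almost surely

$$e\cdot\mathbf r_1^*\neq0\qquad\text{and}\qquad e\cdot\mathbf r_1^*\ne c_jg_j .\tag{21}$$

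The first assertion follows from Step 5. For the second, take $i_0\ge j$. Then $c_1^j$ is a function of $\xi^N$ and of $\mathcal F$-measurable variables. By the Claim, the event $|e\cdot\mathbf r_1+N^{-\beta}c_1^j|<s$ has probability $O(s)$ on $E_N\cap\{|\mathbf F|\le C\}$, uniformly in $N$. Let $N\to\infty$, then $s\downarrow0$, and use the tightness of $\mathbf F$.

Second, there is $C_0$ such that, with probability tending to one,

$$c_1^j\ne0\quad\text{and}\quad\|B(u_1^j,\mathbf r_1)^{-1}\|\le N^{C_0}e^{C_0|u_1^j|}\qquad\text{for all }j\le N.\tag{22}$$

We use the polynomial sublevel inequality [6]. For a fixed ball and a degree $k$, there is $C$ such that every nonzero polynomial $P$ of degree at most $k$ satisfies $|\{|P|\le s\|P\|\}|\le Cs^{1/k}$ within that ball. Here $\|P\|$ is the largest modulus of a coefficient.

With probability $1-O(1/N)$, all $|a_m\cdot u_0^j|$ are at least $N^{-2}$. Work on this $\mathcal F$-measurable event and on $E_N\cap\{|\mathbf F|\le C\}$.

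The quantities $1+\alpha\chi_c^j$ and $a_m\cdot u_1^j$ are affine functions of $\xi^N$ with $\mathcal F$-measurable coefficients. Their constant terms are $1$ and $a_m\cdot u_0^j$. By the Claim, $c_1^j\ne0$ almost surely. By the sublevel inequality with $s=N^{-2}$, all $|a_m\cdot u_1^j|$ are at least $N^{-4}$ outside an event of probability $O(1/N)$.

By (10), one coefficient of $D(u_1^j,\cdot)$ is a fixed nonzero multiple of $(\sigma_1')^2\sigma_2''\cdots\sigma_n''$. Its modulus is at least $cN^{-4n}e^{-C|u_1^j|}$. The point $u_1^j$ is determined by $\mathcal F$ and $\xi^N$. We may thus apply the Claim and the sublevel inequality in the variable $\mathbf r_1$, with $s=N^{-2(n+1)}$. Outside an event of probability $O(1/N)$,

$$|D(u_1^j,\mathbf r_1)|\ge cN^{-6n-2}e^{-C|u_1^j|}\qquad\text{for all }j .$$

Since $\|B^{-1}\|\le C/|D|$ and $\delta$ was arbitrary, (22) follows.

### A.3 Proof of Theorems 6 and 7

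By Skorokhod's representation theorem [4, Theorem 6.7], we may assume that

$$\big(\mathbf y,\ K^N,\ f^N_{\theta_0},\ f^N_{\theta_1},\ (N^{-\beta}\theta_1^j)_j\big)$$

converges almost surely, and that (22) holds for all large $N$. The later iterates are functions of $(\mathbf y,\theta_1)$. We fix a sample point and argue deterministically, with constants that may depend on this point.

**Step 1: A region containing the later iterates.** Put $\varepsilon=e^{-\kappa^*N^\beta}$. By (22) and the uniform convergence of $(N^{-\beta}\theta_1^j)_j$ to a null sequence, there is $i_*\ge\max_lj_l$ such that, for large $N$,

$$\|B(u_1^j,\mathbf r_1)^{-1}\|\le\varepsilon^{-1/8}\qquad\text{for all }j>i_* .$$

The matrix $S$ takes finitely many values, and $\{1-\lambda_k:1\le k\le\infty\}$ is countable and compact. So (21) shows that $b$ and $\mathbf r_1^*$ have no zero entries. It also gives $c_*>0$ such that the numbers

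$$|c_jg_j|\quad(j\le i_*),\qquad|-c_{j_l}g_{j_l}+(1-\lambda_k)b_l|\quad(l\le M,\ k\ge1)\tag{23}$$

all lie in $[2c_*,1/(2c_*)]$.

Let $0<|\lambda|\le1$, and write the residual of a parameter vector $\theta$ as $\lambda\hat r$. Call $(\theta,\lambda)$ *regular* if

- $|\hat r-\mathbf r_1|\le\varepsilon^{1/2}$;
- $c^j\ne0$ and $|\theta^j-\theta_1^j|\le\varepsilon^{1/2}$ for $j>i_*$;
- $c_*\le N^{-\beta}|c^j|\le1/c_*$ and $|u^j-u_1^j|\le\log N$ for $j\le i_*$.

The pair $(\theta_1,1)$ is regular for large $N$. Lemma 14 applies to each neuron $j\le i_*$ along any sequence of regular pairs. The estimates below are therefore uniform over regular pairs.

**Step 2: The Newton direction at a regular pair.** Form $\hat B^j$, $q_j$ and $\hat{\mathcal K}$ from $\hat r$ in place of the residual. Since $B$ is linear in $r$, formula (5) becomes

$$\zeta=\lambda^2\hat\zeta,\qquad\chi^j=\lambda\hat\chi^j,\qquad\hat\zeta=(\hat{\mathcal K}-\lambda\mathrm{Id})^{-1}\hat r,\qquad\hat\chi^j=(\hat B^j)^{-1}(\Phi^j)^\top\hat\zeta .$$

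For bounded $r$, the matrix $B$ is Lipschitz in $(u,r)$. Hence $\|(\hat B^j)^{-1}\|\le2\varepsilon^{-1/8}$ for $j>i_*$. Together with Lemma 14, this gives

$$\hat{\mathcal K}-\lambda\mathrm{Id}=\sum_{j\le i_*}\omega_js_js_j^\top+O(N\varepsilon^{-1/8}),\qquad\omega_j=-\frac{N^{-\beta}c^j}{q_j},\qquad|\omega_j|=e^{(\kappa_j+o(1))N^\beta}.$$

Put $\Omega=\operatorname{diag}(\omega_{j_1},\dots,\omega_{j_M})$. If $j\le i_*$ is not selected, then $s_j$ is a combination of selected patterns of strictly greater depth. So $\omega_js_j^\top S^{-\top}\Omega^{-1}=O(\varepsilon^c)$ for some $c>0$. It follows that

$$(\hat{\mathcal K}-\lambda\mathrm{Id})\,S^{-\top}\Omega^{-1}=S+o(1).$$

By Lemma 3 the Hessian is invertible, and

$$\hat\zeta=S^{-\top}\Omega^{-1}(b+o(1))=\omega_{j_M}^{-1}\big(b_MS^{-\top}\mathbf e_M+o(1)\big).\tag{24}$$

In particular, $|\hat\zeta|\asymp|q_{j_M}|=\varepsilon^{1+o(1)}$. Using Lemma 14 again, we obtain

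$$\begin{aligned}&\hat\chi^{j_l}=O(1),\quad N^{-\beta}c^{j_l}\hat\chi_c^{j_l}=b_l+o(1)&&\text{for }l\le M,\\&\hat\chi^j=O(\varepsilon^c),\quad|q_j||\hat\chi^j|=O(|q_{j_M}|)&&\text{for unselected }j\le i_*,\\&\hat\chi^j=O(\varepsilon^{3/4})&&\text{for }j>i_* .\end{aligned}\tag{25}$$

**Step 3: The next residual.** Let $\mathbf R=f^N_{\theta+\alpha z}(\mathbf x)-f^N_\theta(\mathbf x)-\alpha Jz$. By Lemma 3, the residual after the step is

$$(1-\alpha)\lambda\hat r-\alpha\lambda^2\hat\zeta-\mathbf R.\tag{26}$$

We have $|\sigma''|\le2\sigma'$ and $\sigma'(a+t)\le e^{2|t|}\sigma'(a)$. Moreover, $\chi^j$ and $N^{-\beta}c^j$ are bounded. By Taylor's formula, neuron $j$ contributes at most $C\lambda^2\sigma'(a_m\cdot u^j)|\hat\chi^j|^2$ to the $m$-th entry of $\mathbf R$.

By (25) and Lemma 14, all neurons other than $j_M$ together contribute $o(\lambda^2|q_{j_M}|)$. Neuron $j_M$ contributes $O(\lambda^2|q_{j_M}|)$ at the single index $m_*$ that minimizes $|a_m\cdot h_{j_M}|$, and $o(\lambda^2|q_{j_M}|)$ at all other indices.

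**Step 4: The case $\alpha\ne1$.** We show by induction that $(\theta_k,\lambda_k)$ is regular for all $k\ge1$ once $N$ is large. Suppose this holds before step $k$. Note that $\sum_i|\lambda_i|<\infty$ and $\alpha\sum_{1\le i<k}\lambda_i=1-\lambda_k$. Summing (25) and (26) over the previous steps gives, uniformly in $k$,

$$\begin{aligned}&|\mathbf r_k/\lambda_k-\mathbf r_1|\le\varepsilon^{1+o(1)},\\&N^{-\beta}c_k^{j_l}=-c_{j_l}g_{j_l}+(1-\lambda_k)b_l+o(1),\qquad|u_k^{j_l}-u_1^{j_l}|=O(1),\\&|\theta_k^j-\theta_1^j|=O(N^\beta\varepsilon^c)\quad\text{for unselected }j\le i_*,\\&|\theta_k^j-\theta_1^j|=O(N^\beta\varepsilon^{3/4})\quad\text{for }j>i_* .\end{aligned}\tag{27}$$

For $j>i_*$, each step multiplies $c^j$ by a factor $1+o(1)$, so it stays nonzero. By (23) and (27), the pair $(\theta_k,\lambda_k)$ is regular, which closes the induction.

The increments of $\theta_k$ are summable by (25). Hence $\theta_k$ converges, and its limit has zero residual by the first line of (27).

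**Step 5: The case $\alpha=1$.** Apply Steps 2 and 3 to $(\theta_1,1)$. The last three lines of (27) hold for $k=2$, and $\mathbf r_2=-\hat\zeta-\mathbf R$.

The nonzero vector $S^{-\top}\mathbf e_M$ is orthogonal to $s_{j_1}\in\{\pm1\}^M$. It therefore has at least two nonzero entries, and one of them has an index other than $m_*$. At that index, $\mathbf R$ is negligible compared with (24). Hence $|\mathbf r_2|\asymp|q_{j_M}|$, and

$$N^{-\beta}\log L^N(\theta_2)\to-2\kappa^* .$$

The matrix $(\sigma(a_m\cdot u_2^{j_l}))_{m,l}$ converges to the invertible matrix $S$. A change of size $O(N^\beta|\mathbf r_2|)$ in the $M$ selected outer weights therefore makes the residual zero.

**Step 6: Conclusion.** In both cases, (27) shows that the unselected neurons change the NN function by $o(1)$ after the first step, uniformly in $k\in\mathcal T$ and on the support of $\rho$. For the selected neurons, $\sigma(u_k^{j_l}\cdot\bar x)\to H_{j_l}(x)$ uniformly in $k\ge1$, for $\rho$-almost every $x$. Dominated convergence and (9) give

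$$\sup_{k\in\mathcal T}\|f^N_{\theta_k}-f_k^*\|_{L^2(\rho)}\to0 .$$

This proves Theorem 6.

Theorem 7(i) follows from (19) and the fact that $\mathbf r_0^*$, $\mathbf r_1^*$ and $c_1g_1$ are almost surely nonzero. Steps 4 and 5 prove parts (ii)–(iv) with almost surely finite random values of $C$ and $N_0$. Choosing deterministic values that exceed these with sufficiently high probability proves Theorem 7. ∎
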